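\documentclass{article}

\usepackage{amsmath,amssymb}
\usepackage{amsthm}
\usepackage{mathtools}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\scal}[2]{\langle #1\,|\,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\st}{\overset{st}{\Rightarrow}}
\newcommand{\inP}{\overset{\PP}{\to}}
\newcommand{\us}{\underline{s}}

\renewenvironment{abstract}{\small\noindent\textbf{\abstractname}.}{\par\medskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\allowdisplaybreaks

\title{A short proof of asymptotic mixed normality of an approximate maximum likelihood estimator in a multidimensional diffusion model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Consider a diffusion $dX_t=\mu(X_t,\theta)\,dt+\nu(X_t)\,dW_t$ on a fixed interval $[0,T]$, with a drift that may be nonlinear in $\theta$. Huzak, Lubura Strunjak and Vlahek \v Strok showed that the maximum likelihood estimator and its Euler approximation with step $\Delta_n$ differ by a term of order $\sqrt{\Delta_n}$ which has a stable mixed normal limit. We give a short, self-contained proof of their theorem, under weaker smoothness assumptions. The log-likelihood is treated as a single It\^o integral with values in a Hilbert space of functions of $\theta$. The It\^o isometry then reduces the theorem to the central limit theorem for independent identically distributed vectors. Neither a martingale limit theorem nor It\^o's formula is used.
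\end{abstract}

{\small
\noindent\textbf{Key words.} diffusion processes, approximate likelihood, discretization error, stable convergence

\noindent\textbf{AMS subject classifications.} 62M05, 62F12, 60F05, 60J60\par}

\section{Introduction}
Let $W$ be a Brownian motion in $\R^k$, $k\geq1$, and let $X$ be a solution of
\begin{align}\label{sde}
dX_t=\mu(X_t,\theta_0)\,dt+\nu(X_t)\,dW_t,\quad X_0=x_0,\quad 0\leq t\leq T,
\end{align}
which stays in an open set $E\subseteq\R^k$. The horizon $T$ is fixed, the function $\nu$ is known, and $S=\nu\nu^T$. The unknown parameter $\theta_0$ lies in a bounded, open and convex set $\Theta\subset\R^d$. The whole path of $X$ gives a log-likelihood $\ell$ and a maximum likelihood estimator (MLE) $\hat\theta$. The values of $X$ at the times $t_i=i\Delta_n$, $\Delta_n=T/n$, give an Euler approximation $\ell_n$ of $\ell$ and an approximate maximum likelihood estimator (AMLE) $\overline\theta_n$.

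The existence of the AMLE and the rate $\sqrt{\Delta_n}$ at which it approaches the MLE go back to Huzak \cite{huzak2001,huzak2018}. Lubura Strunjak and Huzak \cite{lubhuz} found the mixed normal limit of $(\overline\theta_n-\hat\theta)/\sqrt{\Delta_n}$ for $k=1$. The case $k\geq2$ is the main theorem of Huzak, Lubura Strunjak and Vlahek \v Strok \cite[Theorem 4.7]{hlv}. Their proof, the only one we know of, has three substantial parts. For a fixed $\theta$, they expand the error of the score by It\^o's formula and check the five conditions of Jacod's stable limit theorem \cite{jacod1997}. They obtain bounds uniform in $\theta$ from Fourier series. Finally, they use a covering argument to substitute $\hat\theta$ for $\theta$, because $\hat\theta$ depends on the whole path and cannot be put inside an It\^o integral. One could shorten the first part by quoting the theory of discretization errors of stochastic integrals \cite{rootzen,jacprot,linroo}. That theory has its own martingale limit theorems to prove, and the other two parts would remain.

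Here one approximation replaces all three parts. We show that the \emph{function} $(\ell-\ell_n)/\sqrt{\Delta_n}$ is close, in a Hilbert norm which dominates the $C^2$-norm, to a finite linear combination of random functions that do not depend on $n$. The coefficients are increments of a random walk, so the classical central limit theorem applies to them. A finite linear combination can be differentiated and evaluated at any random point, so the substitution of $\hat\theta$ needs no further argument. The same approximation gives the uniform bounds. No result of \cite{hlv} and no stable limit theorem is quoted.

The individual devices are known. Sobolev's inequality is a standard tool for stochastic integrals and likelihoods that depend on a parameter \cite{sznitman,yoshida}. Lemma \ref{lin} is an $L^2$ form of the linearization in \cite{kurprot} and \cite[Theorem 2.7]{linroo}. Lemma \ref{walk} is the simplest case of the results in \cite{rootzen,jacprot,linroo}, and an instance of R\'enyi's mixing central limit theorem (see \cite{aldeag}). Freezing weights on a coarse grid is the block method used, for example, in \cite{cnp}. The last step, from the score to the estimator, is the usual Taylor expansion, as in \cite{hlv}. Our contribution is to make the approximations in a function space, before $\theta$ is chosen.

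Section 2 fixes the notation, and Section 3 writes the two log-likelihoods in a common form. The theorems are formulated in Section 4 and proved in Section 5. Section 6 illustrates them on the Heston model. All four lemmas are proved in the Appendix.

\section{Preliminaries}
We work on a space $(\Omega,\mathcal F_T,(\mathcal F_t)_{0\leq t\leq T},\PP)$ satisfying the usual conditions, on which $W$ is an $(\mathcal F_t)$-Brownian motion and $X$ is adapted. The Euclidean scalar product and norm are $\scal{\cdot}{\cdot}$ and $|\cdot|$. The symbol $D$ refers to derivatives in $\theta$, while $\nabla$ and $\partial_q=\partial/\partial x_q$ refer to derivatives in $x$. The letter $c$ stands for nonrandom constants independent of $n$.

Put $m=\lfloor d/2\rfloor+3$. Let $C_b^m(\Theta)$ consist of the functions with bounded continuous derivatives of orders $0,\dots,m$. Let $\HH$ be its closure in the Sobolev space $W^{m,2}(\Theta)$. This is a separable Hilbert space with the norm
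\[
\norm{f}^2=\sum_{|\mathbf j|\leq m}\int_\Theta|D^{\mathbf j}f(\theta)|^2\,d\theta .
\]

\begin{lemma}[Sobolev's inequality]\label{sob}
Every $f\in\HH$ has a version in $C^2(\Theta)$, and $\sup_\Theta\,(|f|+|Df|+|D^2f|)\leq c\norm{f}$.
\end{lemma}

For an $\HH$-valued process $G$, or a finite family of such processes, we write $\norm{G}_r=(\E\int_0^T\norm{G_s}^r\,ds)^{1/r}$. It is convenient to put $W^0_t=t$. If $G$ is progressively measurable and has bounded paths, the $\HH$-valued integrals $\int G\,dW^b$, $0\leq b\leq k$, are constructed just as the real ones \cite[Chapter 4]{dpz}. They commute with nonrandom bounded linear functionals. If two integrands coincide on an event, then so do their integrals, almost surely. The It\^o isometry for $b\geq1$ and the Cauchy--Schwarz inequality for $b=0$ give
\begin{align}\label{iso}
\E\Bigl\lVert\int_0^TG_s\,dW^b_s\Bigr\rVert^2\leq c\norm{G}_2^2,\quad 0\leq b\leq k.
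\end{align}

Let $C$ be a random positive semidefinite matrix. Random vectors $\xi_n$ \textit{converge stably} to the \textit{mixed normal} law with covariance $C$, written $\xi_n\st MN(0,C)$, if
\begin{align}\label{stable}
\E\bigl[Ye^{i\scal{v}{\xi_n}}\bigr]\to\E\bigl[Ye^{-\frac12\scal{v}{Cv}}\bigr]
\end{align}
for all vectors $v$ and all bounded random variables $Y$. This is equivalent to the definition by bounded continuous test functions used in \cite{hlv}: apply L\'evy's continuity theorem under the measures $Y\,d\PP$ with $Y\geq0$ and $\E Y=1$. We need two standard rules.

\begin{lemma}\label{rules}
\begin{itemize}
\item[(a)] Suppose that $\xi_n^N\st MN(0,C^N)$ for each $N$, that $C^N\inP C$, and that $\lim_N\limsup_n\PP(|\xi_n-\xi_n^N|>\varepsilon)=0$ for all $\varepsilon>0$. Then $\xi_n\st MN(0,C)$.
\item[(b)] If $\xi_n\st MN(0,C)$ and random matrices $M_n$ converge in probability to $M$, then $M_n\xi_n\st MN(0,MCM^T)$.
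\end{itemize}
\end{lemma}

\section{Estimation method}
The log-likelihood of the path $(X_t,\,0\leq t\leq T)$ is
\[
\ell(\theta)=\int_0^T\scal{S^{-1}(X_s)\mu(X_s,\theta)}{dX_s}-\frac12\int_0^T\scal{S^{-1}(X_s)\mu(X_s,\theta)}{\mu(X_s,\theta)}\,ds .
\]
The Euler scheme replaces the law of one step from $x$ by $N(x+\Delta_n\mu(x,\theta),\Delta_nS(x))$. Up to terms free of $\theta$, the resulting log-likelihood $\ell_n(\theta)$ is the left-point Riemann sum of these two integrals on the grid $(t_i)$.

We treat both integrals together. Put $X^0_t=t$, keeping the symbol $X$ for $(X^1,\dots,X^k)$. Then \eqref{sde} takes the form
\begin{align}\label{ito}
dX^p_s=\sum_{b=0}^k\sigma^{pb}_s\,dW^b_s,\quad 0\leq p\leq k,
\end{align}
where $\sigma^{00}=1$ and, for $p,b\geq1$, $\sigma^{0b}=0$, $\sigma^{p0}_s=\mu_p(X_s,\theta_0)$ and $\sigma^{pb}_s=\nu_{pb}(X_s)$. To each $x\in E$ we attach the following functions of $\theta$:
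\[
F_0(x)=-\tfrac12\scal{S^{-1}(x)\mu(x,\cdot)}{\mu(x,\cdot)},\qquad F_p(x)=\bigl(S^{-1}(x)\mu(x,\cdot)\bigr)_p,\quad 1\leq p\leq k.
\]
If $\us=\Delta_n\lfloor s/\Delta_n\rfloor$ denotes the last grid point not exceeding $s$, then
\begin{align}\label{lik}
\ell=\sum_{p=0}^k\int_0^TF_p(X_s)\,dX^p_s,\qquad \ell_n=\sum_{p=0}^k\int_0^TF_p(X_{\us})\,dX^p_s .
\end{align}

\section{Assumptions and main theorems}
The coefficients are subject to two conditions.
\begin{itemize}
\item[{\bf H1}] The function $\nu$ is of class $C^1$ on $E$, and $S(x)$ is invertible for all $x\in E$.
\item[{\bf H2}] For $0\leq|\mathbf j|\leq m$ and $1\leq q\leq k$, the derivatives $D^{\mathbf j}\mu$ and $\partial_qD^{\mathbf j}\mu$ exist on $E\times\Theta$ and extend continuously to $E\times Cl(\Theta)$.
\end{itemize}
Since $m\leq d+3$, both follow from assumptions (A1--5) of \cite{hlv}. The second derivatives in $x$ and the convexity of $E$ assumed there will not be needed.

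\begin{theorem}\label{smooth}
Under (H1--2), $\ell_n$ and a version of $\ell$ are random elements of $\HH$. In particular, they belong to $C^2(\Theta)$.
\end{theorem}

We always use this version; any other continuous version is indistinguishable from it. Put $g_j(x,\theta)=S^{-1}(x)\frac{\partial}{\partial\theta_j}\mu(x,\theta)$, and define the random $d\times d$ matrix $\Sigma(\theta)$ by
\begin{align}\label{sigma}
\Sigma_{jl}(\theta)=\frac12\int_0^T\Tr\bigl[S\,\nabla g_j\,S\,(\nabla g_l)^T\bigr](X_s,\theta)\,ds .
\end{align}
With $e_1,\dots,e_k$ the standard basis, the trace equals $\sum_{p,r}S_{pr}\scal{e_r^T\nabla g_j\,\nu}{e_p^T\nabla g_l\,\nu}$. So $\Sigma(\theta)$ is the matrix of \cite[Theorem 4.3]{hlv}.

\begin{theorem}\label{score}
Suppose (H1--2), and put $Z_n=(\ell-\ell_n)/\sqrt{\Delta_n}$. The sequence $\norm{Z_n}$ is bounded in probability, and for every $\mathcal F_T$-measurable $\vartheta$ with values in $\Theta$,
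\[
DZ_n(\vartheta)\st MN(0,\Sigma(\vartheta)).
\]
\end{theorem}

The remaining condition is (A6) of \cite{hlv}.
\begin{itemize}
\item[{\bf H3}] Almost surely, $\ell$ attains its supremum over $\Theta$ at exactly one point $\hat\theta\in\Theta$, and $\Gamma\coloneqq D^2\ell(\hat\theta)$ is negative definite.
\end{itemize}

\begin{theorem}\label{exist}
Under (H1--3), $\hat\theta$ is measurable, and there are $\Theta$-valued random vectors $\overline\theta_n$ such that
\begin{align}\label{amle}
\PP\bigl(D\ell_n(\overline\theta_n)=0\bigr)\to1\quad\text{and}\quad\overline\theta_n\inP\hat\theta .
\end{align}
Two sequences with these properties agree with probability tending to one.
\end{theorem}

The AMLEs of \cite{hlv} satisfy \eqref{amle} by definition. Hence the next statement contains the main theorem of that paper.

\begin{theorem}\label{main}
Under (H1--3), every sequence of $\Theta$-valued random vectors $\overline\theta_n$ with the properties \eqref{amle} satisfies
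\[
\frac1{\sqrt{\Delta_n}}\bigl(\overline\theta_n-\hat\theta\bigr)\st MN\Bigl(0,\bigl(D^2\ell(\hat\theta)\bigr)^{-1}\Sigma(\hat\theta)\bigl(D^2\ell(\hat\theta)\bigr)^{-1}\Bigr).
\]
\end{theorem}

\section{Proofs}
Both lemmas of this section concern the rescaled Brownian increment
\[
\beta^n_s=(\beta^{n,1}_s,\dots,\beta^{n,k}_s)^T=\frac{W_s-W_{\us}}{\sqrt{\Delta_n}} .
\]
Its coordinates are centered normal with variance at most one, so $\norm{\beta^n}_4\leq c$.

\begin{lemma}\label{lin}
Let $X$ satisfy \eqref{ito} with any bounded, continuous and adapted $\sigma$, and let $F\in C^1(\R^k;\HH)$ have compact support. Then the process
\[
\frac{F(X_s)-F(X_{\us})}{\sqrt{\Delta_n}}-\sum_{q,a=1}^k\partial_qF(X_s)\,\sigma^{qa}_s\beta^{n,a}_s
\]
tends to zero in the norm $\norm{\cdot}_2$.
\end{lemma}

\begin{lemma}\label{walk}
Fix $N$ and put $s_j=jT/N$. Let $\xi^n$ be the vector with coordinates
\[
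\xi^n_{jab}=\int_{s_{j-1}}^{s_j}\beta^{n,a}_s\,dW^b_s,\quad 1\leq j\leq N,\quad 1\leq a\leq k,\quad 0\leq b\leq k.
\]
Then $\xi^n\st MN(0,\Lambda)$, where $\Lambda$ is the diagonal matrix with entries $T/(2N)$ for $b\geq1$ and $0$ for $b=0$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{smooth}]
By (H1) and the product rule, each function $(x,\theta)\mapsto F_p(x)(\theta)$ has the smoothness described in (H2). The derivatives listed there are uniformly continuous on $K\times Cl(\Theta)$ for compact $K\subset E$. Hence the difference quotients of $F_p$ in $x_q$ converge in $C^m_b(\Theta)$, to a limit that is continuous in $x$. As $\Theta$ is bounded, $F_p\in C^1(E;\HH)$. The integrals in \eqref{lik} therefore exist in $\HH$. By Lemma \ref{sob}, evaluation at a fixed $\theta$ is a bounded functional, so their values at $\theta$ are $\ell(\theta)$ and $\ell_n(\theta)$ almost surely.
\end{proof}

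\begin{proof}[Proof of Theorem \ref{score}]
By \eqref{ito} and \eqref{lik},
\begin{align}\label{Z}
Z_n=\sum_{p,b=0}^k\int_0^T\frac{F_p(X_s)-F_p(X_{\us})}{\sqrt{\Delta_n}}\,\sigma^{pb}_s\,dW^b_s .
\end{align}
Introduce the continuous adapted $\HH$-valued processes
\begin{align}\label{A}
A^{ab}_s=\sum_{p=0}^k\sum_{q=1}^k\partial_qF_p(X_s)\,\sigma^{qa}_s\sigma^{pb}_s,\quad 1\leq a\leq k,\quad 0\leq b\leq k,
\end{align}
and the random linear map $L:\HH\to\R^d$, $Lf=Df(\vartheta)$. By Lemma \ref{sob}, $|Lf|\leq c\norm{f}$ for all $f$ and all $\omega$. For $a,b\geq1$, the $j$-th coordinate of $LA^{ab}_s$ is the $(b,a)$ entry of $(\nu^T\nabla g_j\,\nu)(X_s,\vartheta)$. Comparison with \eqref{sigma} shows that $\Sigma(\vartheta)$ equals
\[
C(A)\coloneqq\frac12\sum_{a,b=1}^k\int_0^T(LA^{ab}_s)(LA^{ab}_s)^T\,ds .
\]
So we have to prove that
\begin{align}\label{goal}
\norm{Z_n}\text{ is bounded in probability}\quad\text{and}\quad LZ_n\st MN(0,C(A)).
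\end{align}
From now on, only the relations \eqref{ito}, \eqref{Z} and \eqref{A} are used.

Suppose first that $\sigma$ is bounded, continuous and adapted, and that the functions $F_p\in C^1(\R^k;\HH)$ have compact support. For a family $G=(G^{ab})$ of bounded progressively measurable $\HH$-valued processes, put
\[
J_n(G)=\sum_{a=1}^k\sum_{b=0}^k\int_0^TG^{ab}_s\beta^{n,a}_s\,dW^b_s .
\]
Combining \eqref{iso} first with Lemma \ref{lin}, and then with the Cauchy--Schwarz inequality and $\norm{\beta^n}_4\leq c$, we get
\begin{align}\label{key}
\E\norm{Z_n-J_n(A)}^2\to0,\qquad \E\norm{J_n(G)}^2\leq c\norm{G}_4^2 .
\end{align}
The choice $G=A$ gives the first half of \eqref{goal}.

Now freeze $A$ on the grid of Lemma \ref{walk}: put $A^N_s=A_{s_{j-1}}$ for $s_{j-1}\leq s<s_j$. Then $J_n(A^N)$ is the finite sum $\sum_{j,a,b}A^{ab}_{s_{j-1}}\xi^n_{jab}$, to which we apply $L$ for each $\omega$. Lemmas \ref{walk} and \ref{rules}(b) give
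\[
LJ_n(A^N)=\sum_{j,a,b}\bigl(LA^{ab}_{s_{j-1}}\bigr)\,\xi^n_{jab}\st MN\bigl(0,C(A^N)\bigr),\quad n\to\infty .
\]
By \eqref{key} and the bound on $L$,
\[
\limsup_n\,\E\bigl|LZ_n-LJ_n(A^N)\bigr|^2\leq c\norm{A-A^N}_4^2 ,
\]
with $c$ independent of $N$. Since $A$ is bounded and continuous, the right side tends to zero and $C(A^N)\to C(A)$ almost surely as $N\to\infty$. Lemma \ref{rules}(a) yields the second half of \eqref{goal}.

In general, the path of $X$ is a compact subset of $E$. So there are compact sets $K_N\subset E$ such that the events $\Omega_N=\{X_s\in K_N\text{ for all }s\leq T\}$ satisfy $\PP(\Omega_N)\to1$. Take $\phi\in C^\infty_c(E)$ equal to one near $K_N$. Replace $F_p$ by $\phi F_p$ (extended by zero), $\sigma_s$ by $\phi(X_s)\sigma_s$, and $X^p$ by $X^p_0+\int_0^\cdot\phi(X_s)\,dX^p_s$. The new objects satisfy \eqref{ito} and fall under the case already treated. On $\Omega_N$ the replacement almost surely changes neither $X$, nor $A$, nor any $Z_n$. Letting $N\to\infty$ gives the first half of \eqref{goal} directly, and the second half by Lemma \ref{rules}(a).
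\end{proof}

Theorem \ref{score} and Lemma \ref{sob} imply that
\begin{align}\label{unif}
\sup_\Theta\,\bigl(|\ell_n-\ell|+|D^2\ell_n-D^2\ell|\bigr)\leq c\sqrt{\Delta_n}\norm{Z_n}\inP0 .
\end{align}
Assume (H3), and let $\theta_n$ and $\theta_n'$ be $\Theta$-valued sequences that converge to $\hat\theta$ in probability. Put $\Gamma_n=\int_0^1D^2\ell_n(\theta_n'+z(\theta_n-\theta_n'))\,dz$. The convexity of $\Theta$, \eqref{unif} and the continuity of $D^2\ell$ at $\hat\theta$ give
\begin{align}\label{taylor}
D\ell_n(\theta_n)-D\ell_n(\theta_n')=\Gamma_n(\theta_n-\theta_n'),\qquad\Gamma_n\inP\Gamma .
\end{align}
In particular, $\Gamma_n$ is invertible with probability tending to one.

\begin{proof}[Proof of Theorem \ref{exist}]
For compact $K\subset\Theta$ we have $\{\hat\theta\in K\}=\{\sup_K\ell=\sup_\Theta\ell\}$ up to a null set, so $\hat\theta$ is measurable. Let $\rho$ be half the distance from $\hat\theta$ to the boundary of $\Theta$. A continuous random function on a fixed compact subset of $\R^d$ has a measurable maximum point \cite[Lemma 2]{jennrich}. Applying this to $u\mapsto\ell_n(\hat\theta+\rho u)$, $|u|\leq1$, we obtain a measurable maximum point $\overline\theta_n$ of $\ell_n$ on the ball $|\theta-\hat\theta|\leq\rho$.

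By \eqref{unif}, each subsequence has a further subsequence along which $\ell_n\to\ell$ uniformly, almost surely. Along it, every limit point of $\overline\theta_n$ maximizes $\ell$ on the ball, and so equals $\hat\theta$. Thus $\overline\theta_n\inP\hat\theta$. With probability tending to one, $\overline\theta_n$ is then interior to the ball, and $D\ell_n(\overline\theta_n)=0$. The last assertion follows by applying \eqref{taylor} to the two sequences.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Use \eqref{taylor} with $\theta_n=\overline\theta_n$ and $\theta_n'=\hat\theta$. Since $D\ell(\hat\theta)=0$, we have $-D\ell_n(\hat\theta)=\sqrt{\Delta_n}\,DZ_n(\hat\theta)$. Let $M_n=\Gamma_n^{-1}$ when this inverse exists, and $M_n=0$ otherwise. Then $M_n\inP\Gamma^{-1}$ and, with probability tending to one,
\[
\frac1{\sqrt{\Delta_n}}\bigl(\overline\theta_n-\hat\theta\bigr)=M_n\,DZ_n(\hat\theta).
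\]
Theorem \ref{score} with $\vartheta=\hat\theta$ and Lemma \ref{rules}(b) complete the proof.
\end{proof}

\section{Example}
The Heston model, simulated in \cite{hlv}, has $E=(0,\infty)\times\R$ and
\[
\mu(x,\theta)=(\theta_1-\theta_2x_1,\ \theta_3-\theta_4x_1)^T,\qquad\nu(x)=\sqrt{x_1}\,\nu_*,
\]
with a constant invertible matrix $\nu_*$. Put $Q=\nu_*\nu_*^T$, and suppose that the true value of $\theta_1$ is at least $Q_{11}/2$. Then $X$ stays in $E$ (see \cite{barpap}), and (H1--2) hold for every ball $\Theta$. With $I_r=\int_0^T(X^1_s)^r\,ds$, formulas \eqref{sigma} and \eqref{lik} give, for all $\theta$,
\[
\Sigma=\frac{Q_{11}I_{-2}}2\,Q^{-1}\otimes\begin{bmatrix}1&0\\0&0\end{bmatrix},\qquad
D^2\ell=-Q^{-1}\otimes\begin{bmatrix}I_{-1}&-T\\-T&I_1\end{bmatrix}.
\]
As $X^1$ is not constant, $I_1I_{-1}>T^2$. So $\ell$ has a unique maximum point $\hat\theta$ in $\R^4$.

This point need not lie in a given bounded set, but Theorem \ref{score} still applies. Take for $\Theta$ the ball of radius $N$ around $\theta_0$, with $\vartheta=\hat\theta$ if $\hat\theta\in\Theta$ and $\vartheta=\theta_0$ otherwise. Letting $N\to\infty$ in Lemma \ref{rules}(a) gives $DZ_n(\hat\theta)\st MN(0,\Sigma)$. The function $\ell_n$ is quadratic and $D^2\ell_n\inP D^2\ell$. Hence, with probability tending to one, its maximum point in $\R^4$ is $\overline\theta_n=\hat\theta+\sqrt{\Delta_n}(D^2\ell_n)^{-1}DZ_n(\hat\theta)$. It follows that
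\[
\frac{\overline\theta_n-\hat\theta}{\sqrt{\Delta_n}}\st MN\left(0,\ \frac{Q_{11}I_{-2}}{2(I_1I_{-1}-T^2)^2}\,Q\otimes\begin{bmatrix}I_1^2&TI_1\\TI_1&T^2\end{bmatrix}\right).
\]
The covariance has rank two, which matches the two degrees of freedom in the simulations of \cite{hlv}.

\section{Appendix}
\begin{proof}[Proof of Lemma \ref{sob}]
We use the classical averaging of Taylor's formula (see \cite[Chapter 4]{brenner}). Let $r=m-2$, so that $r>d/2$, and let $h\in C^r_b(\Theta)$. Fix $\theta\in\Theta$. Since $\Theta$ is bounded and convex, expansion around $y\in\Theta$ gives
\[
|h(\theta)|\leq c\sum_{i<r}|D^ih(y)|+c\int_0^1z^{r-1}\bigl|D^rh(\theta+z(y-\theta))\bigr|\,dz .
\]
Take norms in $L^2(\Theta,dy)$. The map $y\mapsto\theta+z(y-\theta)$ sends $\Theta$ into itself and has Jacobian $z^d$. Therefore
\[
|h(\theta)|\leq c\sum_{i<r}\norm{D^ih}_{L^2(\Theta)}+c\norm{D^rh}_{L^2(\Theta)}\int_0^1z^{r-1-d/2}\,dz,
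\]
and the last integral is finite. Taking for $h$ the derivatives of order at most two of $f\in C^m_b(\Theta)$ proves the inequality for such $f$. A sequence of such functions that converges in $\HH$ thus converges in $C^2_b(\Theta)$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{rules}]
(a) Let $|Y|\leq1$. Replacing $\xi_n$ by $\xi_n^N$ changes the left side of \eqref{stable} by at most $|v|\varepsilon+2\PP(|\xi_n-\xi_n^N|>\varepsilon)$. Let $n\to\infty$, then $N\to\infty$, then $\varepsilon\to0$, using bounded convergence on the right side.

(b) Suppose first that $M_n=M$ takes finitely many values $M'$. Apply \eqref{stable} to $Y\mathbf 1_{\{M=M'\}}$ and $(M')^Tv$, and sum over $M'$. In general, choose finitely valued matrices $M^N\to M$ and use (a) with $\xi_n^N=M^N\xi_n$. This is allowed because $|M_n\xi_n-M^N\xi_n|\leq|M_n-M^N|\,|\xi_n|$ and $\xi_n$, being convergent in law, is bounded in probability.
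\end{proof}

\begin{proof}[Proof of Lemma \ref{lin}]
Write $\tau=(\sigma^{qa})_{1\leq q,a\leq k}$ and $\alpha=(\sigma^{q0})_{1\leq q\leq k}$. Then
\[
\frac{X_s-X_{\us}}{\sqrt{\Delta_n}}=\tau_{\us}\beta^n_s+R^n_s,\qquad
R^n_s=\frac1{\sqrt{\Delta_n}}\Bigl(\int_{\us}^s\alpha_u\,du+\int_{\us}^s(\tau_u-\tau_{\us})\,dW_u\Bigr).
\]
By the It\^o isometry and bounded convergence,
\[
\sup_s\E|R^n_s|^2\leq c\Delta_n+2\,\E\sup_{|u-u'|\leq\Delta_n}|\tau_u-\tau_{u'}|^2\to0 .
\]
Next, $F(X_s)-F(X_{\us})=P^n_s(X_s-X_{\us})$ with $P^n_s=\int_0^1\nabla F(X_{\us}+z(X_s-X_{\us}))\,dz$. The linear maps $P^n_s:\R^k\to\HH$ are uniformly bounded and converge to $\nabla F(X_s)$ for all $(s,\omega)$. The process in the lemma equals
\[
P^n_sR^n_s+V^n_s\beta^n_s,\qquad V^n_s=P^n_s\tau_{\us}-\nabla F(X_s)\tau_s .
\]
Its norm is at most $c\norm{R^n}_2+\norm{V^n}_4\norm{\beta^n}_4$, and $\norm{V^n}_4\to0$ by bounded convergence.
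\end{proof}

\begin{proof}[Proof of Lemma \ref{walk}]
The variable $\xi^n_{ja0}$ is a sum of at most $n$ independent centered terms, one for each cell $[t_{i-1},t_i]$, and each has variance at most $\Delta_n^2$. So it tends to zero in $L^2$.

For the other coordinates, put $U^n_t=(\int_0^t\beta^{n,a}_s\,dW^b_s)_{1\leq a,b\leq k}$. The increments of $(U^n,W)$ over the cells are independent. By Brownian scaling, each has the law of $\sqrt{\Delta_n}\,(\zeta,B_1)$, where $B$ is a Brownian motion in $\R^k$ and $\zeta^{ab}=\int_0^1B^a_s\,dB^b_s$. The vector $(\zeta,B_1)$ is centered, and the It\^o isometry gives
\[
\E\bigl[\zeta^{ab}\zeta^{a'b'}\bigr]=\delta_{aa'}\delta_{bb'}\int_0^1s\,ds=\tfrac12\delta_{aa'}\delta_{bb'},\qquad
\E\bigl[\zeta^{ab}B^{b'}_1\bigr]=\delta_{bb'}\int_0^1\E B^a_s\,ds=0 .
\]
Rounding $t$ down to the grid changes $(U^n_t,W_t)$ by $O(\sqrt{\Delta_n})$ in $L^2$. Apply the central limit theorem for independent identically distributed vectors to the increments over disjoint intervals. It shows that the finite-dimensional laws of $(U^n,W)$ converge to those of $(W'/\sqrt2,W)$, where $W'$ is a Brownian motion in $\R^{k\times k}$ independent of $W$. Consequently
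\[
\E\bigl[Ye^{i\scal{v}{\xi^n}}\bigr]\to\E[Y]\,e^{-\frac12\scal{v}{\Lambda v}}
\]
whenever $Y$ is a bounded continuous function of finitely many values of $W$. Such variables are $L^1$-dense among the integrable functions of the path $W$, so the convergence extends to all of these. Finally, $\xi^n$ is itself a function of $W$. An arbitrary bounded $Y$ may therefore be replaced by $\E[Y\,|\,W]$ on both sides.
\end{proof}

\end{document}
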